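# A SHORT PROOF OF AN ACHIEVABLE MEASUREMENT RATE-MSE TRADEOFF AT FIXED SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blasco-Serrano, Zachariah, Sundman, Thobaben and Skoglund found a measurement rate that suffices to locate a smallest set of entries carrying a prescribed fraction of the power of a sparse vector. In their setting the non-zero values are fixed, the dimension grows, and the noise is Gaussian. We give a short, self-contained proof of their result, with the same rate and with a recovery map that knows neither the non-zero values nor their number. The error analysis consists of Chebyshev's inequality, one linear change of variables and a union bound. Their mean square error (MSE) formula follows from a single variance computation.

***Index Terms*—** Compressive sensing, partial support recovery, measurement rate, random coding, MSE.

## 1. INTRODUCTION

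A vector of length $n$ with a fixed list of non-zero values can be located from a number of noisy linear measurements proportional to $\log n$. Jin, Kim and Rao [1] determined the best constant for recovering the whole support. Weak entries make this constant large, although they contribute little to the signal power.

Blasco-Serrano et al. [2] therefore asked only for the entries that carry a fraction $\gamma$ of the power. They obtained a sufficient measurement rate and a corresponding MSE. Their recovery map estimates the norm of the signal, covers a sphere of that radius by a finite grid, and searches over index sets and grid points. Its analysis is sketched as a modification of the one in [1].

This paper proves the same results without a grid and without using any result of [1] or [2]. For each candidate index set, consider the noise plus the part of the measured signal that the set misses. This vector is Gaussian and independent of the candidate's columns. If the signal has $k$ non-zero entries, there are only $2^k$ such vectors, so all their lengths can be controlled at once. A wrong candidate can then be accepted only if its vector falls in a cone around the candidate's columns. A linear stretch of that cone bounds its probability with the required exponent.

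*Notation:* Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The $j$th column of $\boldsymbol\Phi$ is $\boldsymbol\Phi_j$. The distance from $\boldsymbol y$ to a subspace $V$ is $\operatorname{dist}(\boldsymbol y,V)$, and the span of no vectors is $\{\boldsymbol 0\}$. Constants in $\mathcal O(\cdot)$ may depend on the fixed parameters and the limiting measurement rate, but not on $n$ or on the positions of the non-zero entries.

## 2. PROBLEM FORMULATION

We use the model of [2]. Fix $\boldsymbol w\in\mathbb R^k$ with $|w_1|\ge\dots\ge|w_k|>0$, a fraction $\gamma\in(0,1]$, and powers $P,P_z>0$. The signal $\boldsymbol X\in\mathbb R^n$ takes the values $w_1,\dots,w_k$ at $k$ distinct, uniformly random positions and is zero elsewhere. We observe

$$\boldsymbol Y=\boldsymbol\phi\boldsymbol X+\boldsymbol Z\in\mathbb R^m ,$$

where $m=m(n)$ and $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,P_z\boldsymbol I_m)$ is independent of $\boldsymbol X$. The matrix $\boldsymbol\phi$ is *admissible* if $\|\boldsymbol\phi\|^2\le mnP$. The *Gaussian ensemble* is the random matrix $\boldsymbol\Phi$ with independent $\mathcal N(0,P)$ entries, independent of $(\boldsymbol X,\boldsymbol Z)$.

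A *$\gamma$-support set* is an index set $\mathcal T$ of least size such that $\sum_{j\in\mathcal T}X_j^2\ge\gamma\|\boldsymbol w\|^2$. Write $\ell$ for this size and $\mathcal S_\gamma$ for the family of these sets. By minimality, each of them lies in the support of $\boldsymbol X$.

A recovery map turns $\boldsymbol Y$ into an index set $\hat{\mathcal S}$. Its error probability, over the positions and the noise, is

$$P_e(\boldsymbol\phi)\triangleq\Pr(\hat{\mathcal S}\notin\mathcal S_\gamma).$$

The first task is to make $P_e$ vanish as $n\to\infty$. The second is to estimate the signal using $\hat{\mathcal S}$. We write $\boldsymbol w_{\hat{\mathcal S}^c}$ for the vector of non-zero values whose positions are not in $\hat{\mathcal S}$.

## 3. MAIN RESULTS

Put $\theta\triangleq P_z+(1-\gamma)P\|\boldsymbol w\|^2$. The rate of [2] is

$$R^\star\triangleq\left(\min_{1\le i\le\ell}\frac1{2i}\log\frac{P_z+P\sum_{j=\ell-i+1}^k w_j^2}{\theta}\right)^{-1}. \tag{1}$$

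Each logarithm is positive, because fewer than $\ell$ entries cannot carry a fraction $\gamma$ of the power.

**Proposition 1** ([2, Proposition 1]). *In the model of Section 2, suppose that*

$$\liminf_{n\to\infty}\frac m{\log n}>R^\star . \tag{2}$$

*Then there are admissible matrices $\boldsymbol\phi^{(n)}$ and recovery maps with $P_e(\boldsymbol\phi^{(n)})\to0$. The maps use only $\boldsymbol Y$, $\boldsymbol\phi^{(n)}$, $\gamma$ and $P_z$.*

As in [2], the matrices are selected by averaging, for the given $\boldsymbol w$. Equal magnitudes, several $\gamma$-support sets, and sets carrying exactly the fraction $\gamma$ are all allowed.

For the second task we use the matched filter on the detected positions:

$$\hat X_j\triangleq\begin{cases}\boldsymbol\Phi_j^T\boldsymbol Y/(mP), & j\in\hat{\mathcal S},\\ 0, & j\notin\hat{\mathcal S}.\end{cases} \tag{3}$$

Following [2], we average its error over the noise and the matrix ensemble.

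**Proposition 2** (cf. [2, Proposition 2]). *Fix a realization $\boldsymbol x$ of $\boldsymbol X$ and use the Gaussian ensemble. Let $\hat{\mathcal S}$ be any estimate, and let $\mathcal C$ be an event of positive probability on which $\hat{\mathcal S}\in\mathcal S_\gamma$. Then*

$$0\le\mathbb E\left\{\|\boldsymbol x-\hat{\boldsymbol X}\|^2-\|\boldsymbol w_{\hat{\mathcal S}^c}\|^2\,\middle|\,\mathcal C\right\}\le\frac{(k+1)\|\boldsymbol w\|^2+kP_z/P}{m\Pr(\mathcal C)}. \tag{4}$$

*In particular, the MSE is $\|\boldsymbol w_{\hat{\mathcal S}^c}\|^2+\mathcal O(1/m)$, in the sense of (4), in both of the following cases:*

*(i) $\hat{\mathcal S}$ is a prescribed $\gamma$-support set;*

*(ii) (2) holds, $\hat{\mathcal S}$ is the output of the map of Proposition 1, and we condition on $\hat{\mathcal S}\in\mathcal S_\gamma$.*

The calculation in [2] treats the detected set as given, which is case (i). Case (ii) also accounts for its dependence on the measurements. The two propositions combine into a tradeoff with deterministic matrices and no conditioning.

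**Corollary 1.** *In the model of Section 2 and under (2), there are admissible matrices, recovery maps and estimators $\tilde{\boldsymbol X}$ such that $P_e\to0$ and*

$$\mathbb E\|\boldsymbol X-\tilde{\boldsymbol X}\|^2=\mathbb E\|\boldsymbol w_{\hat{\mathcal S}^c}\|^2+o(1)\le(1-\gamma)\|\boldsymbol w\|^2+o(1),$$

*where the expectations are over the positions and the noise.*

## 4. PROOFS

### 4.1. Partial Support Recovery

**Lemma 1.** *Let $\boldsymbol G\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I_m)$ with $\sigma>0$, and let $V$ be a fixed subspace of dimension at most $\ell$. For $u\ge0$ and $0<\delta\le1$,*

$$\Pr\left(\operatorname{dist}(\boldsymbol G,V)^2\le u\|\boldsymbol G\|^2\right)\le\delta^{-\ell/2}(u+\delta)^{m/2}.$$

*Proof.* Split $\boldsymbol y=\boldsymbol y_\parallel+\boldsymbol y_\perp$ along $V$ and $V^\perp$, and set $L\boldsymbol y=(\sqrt\delta\,\boldsymbol y_\parallel+\boldsymbol y_\perp)/\sqrt{u+\delta}$. On the cone $K=\{\boldsymbol y:\|\boldsymbol y_\perp\|^2\le u\|\boldsymbol y\|^2\}$ we have $\|L\boldsymbol y\|\le\|\boldsymbol y\|$. The density $f$ of $\boldsymbol G$ decreases with the norm, so

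$$\int_K f(\boldsymbol y)\,d\boldsymbol y\le\int_{\mathbb R^m}f(L\boldsymbol y)\,d\boldsymbol y=\frac1{\det L}\le\delta^{-\ell/2}(u+\delta)^{m/2}.\qquad\square$$

*Proof of Proposition 1.* Use the Gaussian ensemble and put $\delta=m^{-1/4}$, which tends to $0$ by (2). Let $V_{\mathcal T}$ be the span of the columns indexed by $\mathcal T\subseteq\{1,\dots,n\}$. *Accept* $\mathcal T$ if

$$\frac1m\operatorname{dist}(\boldsymbol Y,V_{\mathcal T})^2\le(1-\gamma)\frac{\|\boldsymbol Y\|^2}m+\gamma P_z+2\delta. \tag{5}$$

The recovery map returns an accepted set of least size, with ties broken by any fixed rule. It returns $\emptyset$ if no set is accepted.

Fix a realization $\boldsymbol x$ of $\boldsymbol X$, with support $\mathcal S$, and define

$$\boldsymbol G_{\mathcal T}\triangleq\boldsymbol Z+\sum_{j\notin\mathcal T}x_j\boldsymbol\Phi_j,\qquad\sigma_{\mathcal T}^2\triangleq P_z+P\sum_{j\notin\mathcal T}x_j^2 .$$

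Both depend on $\mathcal T$ only through $\mathcal T\cap\mathcal S$. The set $\mathcal T$ carries at least a fraction $\gamma$ of the power if and only if $\sigma_{\mathcal T}^2\le\theta$. The vector $\boldsymbol G_{\mathcal T}$ has law $\mathcal N(\boldsymbol 0,\sigma_{\mathcal T}^2\boldsymbol I_m)$ and is independent of the columns indexed by $\mathcal T$. Since $\boldsymbol Y-\boldsymbol G_{\mathcal T}\in V_{\mathcal T}$,

$$\operatorname{dist}(\boldsymbol Y,V_{\mathcal T})=\operatorname{dist}(\boldsymbol G_{\mathcal T},V_{\mathcal T})\le\|\boldsymbol G_{\mathcal T}\|. \tag{6}$$

*Step 1: correct sets are accepted.* Let $\mathcal A$ be the event that

$$\left|\tfrac1m\|\boldsymbol G_{\mathcal T}\|^2-\sigma_{\mathcal T}^2\right|\le\delta\quad\text{for all }\mathcal T.$$

There are only $2^k$ distinct conditions here. The variable $\|\boldsymbol G_{\mathcal T}\|^2/m$ has mean $\sigma_{\mathcal T}^2$ and variance $2\sigma_{\mathcal T}^4/m$, so Chebyshev's inequality gives $\Pr(\mathcal A^c)=\mathcal O(m^{-1/2})$.

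We have $\boldsymbol Y=\boldsymbol G_\emptyset$ and $(1-\gamma)\sigma_\emptyset^2+\gamma P_z=\theta$. On $\mathcal A$, the right side of (5) therefore lies in $[\theta+\delta,\theta+3\delta]$. By (6), the left side is at most $\theta+\delta$ for every $\gamma$-support set, so all these sets are accepted.

Call $\mathcal T$ *wrong* if $|\mathcal T|\le\ell$ and $\mathcal T\notin\mathcal S_\gamma$. On $\mathcal A$, the map can err only if a wrong set is accepted.

*Step 2: wrong sets are rejected.* Choose $R$ strictly between the two sides of (2). Take $n$ large enough that $n\le e^{m/R}$ and $\delta<P_z$. For a wrong set $\mathcal T$, put $\mathcal U=\mathcal T\cap\mathcal S$ and $i=\ell-|\mathcal U|$. Then

$$\sigma_{\mathcal U}^2>\theta e^{2i/R}. \tag{7}$$

Indeed, if $i=0$, then $\mathcal T=\mathcal U$ has size $\ell$ and is not a $\gamma$-support set, so $\sigma_{\mathcal U}^2>\theta$. If $i\ge1$, then $\mathcal U$ carries no more power than the $\ell-i$ largest entries. Hence $\sigma_{\mathcal U}^2\ge P_z+P\sum_{j>\ell-i}w_j^2\ge\theta e^{2i/R^\star}$ by (1), and $R>R^\star$ gives (7).

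If $\mathcal A$ occurs and $\mathcal T$ is accepted, then by (6)

$$\operatorname{dist}(\boldsymbol G_{\mathcal T},V_{\mathcal T})^2\le m(\theta+3\delta)\le\frac{\theta+3\delta}{\sigma_{\mathcal U}^2-\delta}\,\|\boldsymbol G_{\mathcal T}\|^2 .$$

Lemma 1 bounds the probability of the inequality between the outer terms. To apply it we condition only on the columns indexed by $\mathcal T$, and not on $\mathcal A$.

At most $n^i\le e^{mi/R}$ wrong sets share a given $\mathcal U$, since each adds to $\mathcal U$ at most $i$ of the $n-k<n$ indices outside $\mathcal S$. The probability that $\mathcal A$ occurs and one of them is accepted is thus at most

$$m^{\ell/8}\left[e^{2i/R}\left(\frac{\theta+3\delta}{\sigma_{\mathcal U}^2-\delta}+\delta\right)\right]^{m/2}.$$

By (7), the bracket converges to a number below $1$, so this bound is exponentially small in $m$. Summing over at most $2^k$ sets $\mathcal U$ and adding $\Pr(\mathcal A^c)$ gives

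$$\Pr(\hat{\mathcal S}\notin\mathcal S_\gamma\mid\boldsymbol X=\boldsymbol x)=\mathcal O(m^{-1/2}). \tag{8}$$

The bound does not depend on the positions of the non-zero entries, so $\mathbb E\,P_e(\boldsymbol\Phi)\to0$.

*Step 3: choice of the matrix.* By the central limit theorem, $\Pr(\|\boldsymbol\Phi\|^2\le mnP)\to1/2$. Thus, for large $n$ and any integrable $g\ge0$, some admissible $\boldsymbol\phi$ satisfies

$$g(\boldsymbol\phi)\le\mathbb E\{g(\boldsymbol\Phi)\mid\boldsymbol\Phi\text{ admissible}\}\le3\,\mathbb E\,g(\boldsymbol\Phi). \tag{9}$$

Taking $g=P_e$ finishes the proof. $\square$

### 4.2. MSE Performance

*Proof of Proposition 2.* Sum the squared errors of the matched filter over the whole support $\mathcal S$ of $\boldsymbol x$:

$$\Delta\triangleq\sum_{j\in\mathcal S}\left(\frac{\boldsymbol\Phi_j^T\boldsymbol Y}{mP}-x_j\right)^2 .$$

This variable does not involve $\hat{\mathcal S}$. Whenever $\hat{\mathcal S}\in\mathcal S_\gamma$ we have $\hat{\mathcal S}\subseteq\mathcal S$, and therefore

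$$0\le\|\boldsymbol x-\hat{\boldsymbol X}\|^2-\|\boldsymbol w_{\hat{\mathcal S}^c}\|^2\le\Delta. \tag{10}$$

Now $\boldsymbol\Phi_j^T\boldsymbol Y/(mP)$ is the average of $m$ independent copies of $x_jA^2+AB$. Here $A\sim\mathcal N(0,1)$ and $B\sim\mathcal N(0,\|\boldsymbol w\|^2-x_j^2+P_z/P)$ are independent. Each copy has mean $x_j$ and variance $2x_j^2+\mathbb EB^2=x_j^2+\|\boldsymbol w\|^2+P_z/P$. Hence

$$\mathbb E\Delta=\frac{(k+1)\|\boldsymbol w\|^2+kP_z/P}{m}. \tag{11}$$

Since $\mathbb E\{\Delta\mid\mathcal C\}\le\mathbb E\Delta/\Pr(\mathcal C)$, this proves (4). In case (i), take $\mathcal C$ to be the sure event. In case (ii), $\Pr(\mathcal C)\to1$ by (8). $\square$

*Proof of Corollary 1.* Start with the Gaussian ensemble. Let $\tilde{\boldsymbol X}$ be the projection of $\hat{\boldsymbol X}$ onto the ball of radius $\log m$ about the origin. It is a multiple of $\hat{\boldsymbol X}$, so it vanishes outside $\hat{\mathcal S}$. For large $n$ the ball contains $\boldsymbol X$, and then

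$$\|\boldsymbol X-\tilde{\boldsymbol X}\|\le\min\{\|\boldsymbol X-\hat{\boldsymbol X}\|,\,2\log m\}.$$

Let $F$ be the indicator of $\hat{\mathcal S}\notin\mathcal S_\gamma$. By (10),

$$0\le D\triangleq\|\boldsymbol X-\tilde{\boldsymbol X}\|^2-\|\boldsymbol w_{\hat{\mathcal S}^c}\|^2\le\Delta+4(\log m)^2F .$$

By (8) and (11), $\mathbb E\{D+F\}\to0$. Apply (9) to $g(\boldsymbol\phi)=\mathbb E\{D+F\mid\boldsymbol\Phi=\boldsymbol\phi\}$. This gives admissible matrices for which both $\mathbb ED$ and $P_e$ tend to $0$. Finally, $\mathbb E\|\boldsymbol w_{\hat{\mathcal S}^c}\|^2\le(1-\gamma+P_e)\|\boldsymbol w\|^2$. $\square$

## 5. RELATED PRIOR WORK AND CONCLUSION

The rate (1), the MSE formula, the search by increasing set size, and a threshold computed from $\gamma$ and the received power are due to [2], which builds on [1]. The same authors later published a journal version [3]. Its text was not available to us, so our comparison is with [2].

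Relative to that argument, Section 4.1 removes the coverings of a sphere of random radius, the search over grid points, the two tolerance constants, the power back-off, and the error analysis imported from [1]. Section 4.2 removes the exceptional event for the Gram matrix and the series expansion of its inverse. The matched filter can have a larger constant in the $\mathcal O(1/m)$ term than least squares, but the statement in [2] leaves that constant unspecified.

Akçakaya and Tarokh [4] tested the distance from the measurements to a span of columns, for known sparsity. They used the independence of the missed signal from the candidate's columns, and they also considered an energy criterion. Their analysis bounds the chi-square tail of each residual separately. With $u=\theta/\sigma_{\mathcal U}^2$, even the exact exponent of that tail is only $\frac12(\log(1/u)-1+u)$. This exponent also appears in a bound of Reeves and Gastpar [5, Theorem 1]. Reaching (1) requires $\frac12\log(1/u)$. The loss comes from counting the event that $\boldsymbol G_{\mathcal U}$ is unusually short once for every candidate, whereas Step 1 counts it once for each $\mathcal U$.

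Analysing Gaussian channels through cones goes back to Shannon [6]. Yang, Durisi, Koch and Polyanskiy [7] used angles to handle unknown channel gains. The closest method to ours is that of Kowshik and Polyanskiy [8], who analyse a projection decoder for multiple access. They project out the shared codewords, use a beta distribution, and control a ratio of projected norms. Their number of users is known, and their partial decoding theorem for a fixed number of users gives the receiver the gains, so it does not contain Proposition 1. Identity (6) and Lemma 1 replace those three steps here. Scarlett and Cevher [9] recover the threshold of [1] through information densities, with a decoder that knows $k$ and the distribution of the non-zero values.

Lemma 1 is a form of a classical tail bound for projections; see Dasgupta and Gupta [10]. Its proof is the Chernoff argument written as a change of variables, in the spirit of the volume bound for spherical caps in Ball [11]. We do not claim the inequality as new.

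The contribution of this paper is the short route from these ideas to the full result of [2]. A single estimate handles candidates that are too small, candidates with too little power, and candidates containing false indices. As in [2], the sparsity is fixed, the search is exhaustive, and the rate is shown only to be sufficient.

## 6. REFERENCES

[1] Y. Jin, Y.-H. Kim, and B. D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Transactions on Information Theory*, vol. 57, no. 12, pp. 7877–7892, 2011. arXiv:1003.0888.

[2] R. Blasco-Serrano, D. Zachariah, D. Sundman, R. Thobaben, and M. Skoglund, "An achievable measurement rate-MSE tradeoff in compressive sensing through partial support recovery," KTH Royal Institute of Technology, Stockholm, 2013.

[3] R. Blasco-Serrano, D. Zachariah, D. Sundman, R. Thobaben, and M. Skoglund, "A measurement rate-MSE tradeoff for compressive sensing through partial support recovery," *IEEE Transactions on Signal Processing*, vol. 62, 2014.

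[4] M. Akçakaya and V. Tarokh, "Shannon-theoretic limits on noisy compressive sampling," *IEEE Transactions on Information Theory*, vol. 56, 2010. arXiv:0711.0366.

[5] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Transactions on Information Theory*, vol. 58, 2012. arXiv:1006.3128.

[6] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell System Technical Journal*, vol. 38, pp. 611–656, 1959.

[7] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, "Quasi-static multiple-antenna fading channels at finite blocklength," *IEEE Transactions on Information Theory*, vol. 60, 2014. arXiv:1311.2012.

[8] S. S. Kowshik and Y. Polyanskiy, "Fundamental limits of many-user MAC with finite payloads and fading," *IEEE Transactions on Information Theory*, vol. 67, 2021. arXiv:1901.06732.

[9] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Transactions on Information Theory*, vol. 63, 2017. arXiv:1501.07440.

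[10] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, pp. 60–65, 2003.

[11] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, MSRI Publications, vol. 31, Cambridge University Press, 1997.
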